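\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb R}
\newcommand{\ve}{\varepsilon}
\newcommand{\X}{\mathcal X}
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Lem}[Prop]{Lemma}
\newtheorem{Cor}[Prop]{Corollary}
\newtheorem{Def}[Prop]{Definition}
\numberwithin{equation}{section}

\title{Expected finite sample breakdown by counting\\
{\large short proofs and corrected formulae for scale-shape models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a scale-shape model, the number of outliers that an estimator withstands
varies from sample to sample. For the Pickands and MedkMAD estimators,
Ruckdeschel and Horbenko expressed this number through three counts, and derived
the distributions and limits of these counts.

We obtain all three distributions from one multinomial probability, for any
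continuous model. The identification of the counts with breakdown points turns
out to be false as stated, because it disregards contamination that moves the
median. We prove exact formulae by counting observations in intervals; their
limits follow directly from the Glivenko--Cantelli theorem.

The results cover the generalized Pareto, Weibull, and Gamma families and, for
the Pickands estimator, the generalized extreme value family.
\end{abstract}

\section{Introduction}
Capital requirements for operational risk are often computed from a generalized
Pareto distribution fitted to large losses. A robust fit needs a starting
estimator, and one wants to know how many bad observations this estimator
tolerates. As the answer depends on the data, \citet{RH}, henceforth RH,
introduced the \emph{expected finite sample breakdown point} (EFSBP), the mean of
the finite sample breakdown point (FSBP) of \citet{DH} in the ideal model.

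Their main result is a chain of three propositions. Propositions~5.1 and~5.2 of
RH express the FSBP of the Pickands estimator (PE) and of MedkMAD through counts
$\hat N^0_n,\hat N_n',\hat N_n''$ and give its limit. Proposition~5.3 gives the
distributions of the counts. These are derived from the joint c.d.f.\ of two
order statistics by taking differences, a computation carried out for one count
of the three. The limit for PE rests on an exponential inequality for sample
quantiles. We know of no other proof.

We need neither tool. Once the position $a$ of the median is fixed, every
question concerns the numbers of observations in a few fixed intervals. In the
ideal model these numbers are multinomial, and integration over $a$ gives all
three distributions at once. Under contamination each number changes by at most
one per replaced observation, and minimization over $a$ gives the FSBP. The
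minimum is a Lipschitz function of the empirical c.d.f., which gives the limit.

The statements of RH cannot all be kept. We prove their Proposition~5.3 in full,
after correcting three indices and a limit of integration. \emph{Their
Propositions~5.1 and~5.2 are false as printed}: the counts describe attacks that
leave the median in place, and other attacks can be cheaper. We give
counterexamples, and we prove exact formulae for every case that these two
propositions address. The value $25\%$ for PE and its limit in the generalized
Pareto model with positive shape are confirmed. The limit $44.75\%$ reported for
MedkMAD, on the other hand, becomes $29.0\%$.

Both counting arguments have antecedents. The multinomial one is the textbook
derivation of the density of an order statistic \citep{DN}, with two more cells.
Numbers of observations near an order statistic have been studied by \citet{PS},
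\citet{BS}, and \citet{IDB}. The number of replacements needed to give a
statistic a prescribed value is the inverse sensitivity of \citet{AD}, which
\citet{La} compute for vectors of quantiles; our calculation for PE is of the
same kind. \citet{KA} study the related threshold breakdown point of
M-estimators. The corrected formulae below appear to be new.

Section~\ref{s:model} lists the models, Section~\ref{s:bp} fixes the breakdown
notions, and Section~\ref{s:est} defines the estimators. Section~\ref{s:calc}
states the results, numbered like their counterparts in RH, and compares the two.
All proofs are in Appendix~\ref{s:proofs}.

\section{Model Setting}\label{s:model}
We write $F$ for a distribution and its c.d.f., $F^-$ for the quantile function,
and $F(t-0)$ for a left limit. Put $m=Q_2=F^-(1/2)$ and $Q_3=F^-(3/4)$. The
parameter $\vartheta=(\beta,\xi)\in\Theta$ consists of a scale $\beta>0$ and a
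shape $\xi$.

\paragraph{Scale-shape families}
The generalized Pareto distribution (GPD) and the generalized extreme value
distribution (GEVD), both with location $0$, are given by
\begin{equation}\label{e:quant}
F^-(u)=\beta\int_0^{y(u)}e^{\xi s}\,ds,\qquad
y(u)=\begin{cases}-\log(1-u)&\text{(GPD)},\\-\log(-\log u)&\text{(GEVD)}.\end{cases}
\end{equation}
Each has an \emph{unrestricted} version, $\xi\in\R$, and a \emph{restricted} one,
$\xi>0$. The Weibull distribution has $F^-(u)=\beta(-\log(1-u))^{1/\xi}$, and the
Gamma distribution has density proportional to $t^{\xi-1}e^{-t/\beta}$ on
$(0,\infty)$; in both, $\xi>0$.

\paragraph{Sample space}
For the GEVD, the sample space is $\X=\R$ and $F(0)=1/e$. In the other models
$\X=(0,\infty)$ and $F(0)=0$. Contaminating values are taken from $\X$. All
attacks below need only positive values, so nothing changes if negative
contamination is forbidden for the GEVD as well.

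\section{Global Robustness: Breakdown Notions}\label{s:bp}
Throughout, $n\ge3$. An ideal sample $X_1,\dots,X_n$ is i.i.d.\ from $F$ and
almost surely has no ties. We write it in increasing order as $x_1<\dots<x_n$ and
put
\[
N(t)=\#\{l: x_l\le t\},\qquad D_n=\sup_t|N(t)/n-F(t)|.
\]

\begin{Def}
An estimator \emph{withstands} $r\ge0$ replacements if there is a compact subset
of $\Theta$ such that, on every sample obtained by replacing at most $r$
observations by points of $\X$, the estimate exists and lies in this subset. Let
$R_n$ be the least $r$ that it does not withstand. The FSBP is $R_n/n$, the EFSBP
is $\bar\ve_n^*=\mathrm E R_n/n$, and the asymptotic breakdown point (ABP) is
$\bar\ve^*=\lim_n\bar\ve_n^*$.
\end{Def}

This is the convention of Donoho and Huber. The formal definition in RH is
smaller by $1/n$, so we state the results for $R_n$, which covers both. The
proofs in RH also obtain the ABP as a limit of finite sample values; we do not
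consider its definition by Prokhorov neighborhoods.

\section{The Estimators}\label{s:est}
Both estimators equate a pair $S=(\text{median},\text{scale-free quotient})$,
computed from a possibly contaminated sample $z_1\le\dots\le z_n$, with its value
in the model.

\subsection{Pickands Estimator}
With $i=\lfloor n/2\rfloor$ and $j=\lceil3n/4\rceil$, let $\hat Q_2=z_i$ and
$\hat Q_3=z_j$. PE \citep{Pi} solves
$(Q_2,Q_3/Q_2)=(\hat Q_2,\hat Q_3/\hat Q_2)$ for $\vartheta$.

\subsection{MedkMAD}
Fix $k>0$. The dispersion measure of RH is
$\mathrm{kMAD}=\inf\{t>0:F(m+kt)-F(m-t)\ge1/2\}$; put $q=\mathrm{kMAD}/m$. Let
$g=\lceil n/2\rceil$ and $\hat m=z_h$, where either $h=g$ (low median) or
$h=\lfloor n/2\rfloor+1$ (high median). In both cases $\min\{h,n-h+1\}=g$. The
empirical version of $q$ is
\begin{equation}\label{e:qhat}
\hat q=\text{the $g$-th smallest of the numbers }
\max\{1-z_l/\hat m,\ (z_l/\hat m-1)/k\},\quad 1\le l\le n.
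\end{equation}
MedkMAD, a Location-Dispersion estimator in the sense of \citet{MR}, solves
$(m,q)=(\hat m,\hat q)$.

\subsection{Solvability and Breakdown}
RH rely on plots for the monotonicity of the quotients in $\xi$. The first lemma
supplies this fact.

\begin{Lem}\label{l:range}
\emph{(a)} The map $\vartheta\mapsto(Q_2,Q_3/Q_2)$ is a homeomorphism of $\Theta$
onto $(0,\infty)\times(c,\infty)$. Here $c=2$ for the restricted GPD,
$c=\log\log(4/3)/\log\log2\approx3.40$ for the restricted GEVD, and $c=1$
otherwise.

\emph{(b)} In the GPD, Weibull, and Gamma models, $\vartheta\mapsto(m,q)$ is a
homeomorphism of $\Theta$ onto $(0,\infty)\times(\check q,1)$. Here
$\check q\in(0,1)$ solves $2^{\check q}-2^{-k\check q}=1$ for the restricted GPD,
and $\check q=0$ otherwise.
\end{Lem}

Let $\bar\X$ be the closure of $\X$ in $[-\infty,\infty]$. Call a sample from
$\bar\X$ \emph{degenerate} if $S$ is undefined or lies outside the relevant open
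rectangle of Lemma~\ref{l:range}.

\begin{Lem}\label{l:deg}
For both estimators, $R_n$ is the least number of replacements by points of
$\bar\X$ that make the sample degenerate.
\end{Lem}

\section{Calculation of (E)FSBP for PE and MedkMAD}\label{s:calc}
\subsection{Pickands Estimator}
For $a>0$ put
\[
C^0(a)=\big(N(a-0)-i+1\big)_++\big(j-N(ca)\big)_+ .
\]

\begin{Prop}[Breakdown for PE]\label{p:PE}
In all four families,
\begin{align}
R_n&=\min\Big\{(i-N(0))_+,\ n-j+1,\ \min_{a>0}C^0(a)\Big\},\label{e:PE}\\
\bar\ve^*&=\min\Big\{\tfrac12-F(0),\ \tfrac14,\
\inf_{a>0}\big[(F(a)-\tfrac12)_++(\tfrac34-F(ca))_+\big]\Big\},\label{e:PElim}
\end{align}
and
\begin{equation}\label{e:conc}
|R_n/n-\bar\ve^*|\le2D_n+3/n.
\end{equation}
In particular, $(R_n-1)/n\le1/4$. In the Weibull, Gamma, and unrestricted GPD
models, $R_n=\lceil n/4\rceil$. For the unrestricted GEVD, $\bar\ve^*=1/2-1/e$.
For the restricted GPD,
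\begin{equation}\label{e:GPD}
\bar\ve^*=P(2Q_2<X_1\le Q_3)=(2^{\xi+1}-1)^{-1/\xi}-1/4.
\end{equation}
\end{Prop}

\subsection{MedkMAD}
For $a>0$ put $W(a)=[(1-\check q)a,(1+k\check q)a]$ and
\begin{align*}
C'(a)&=\max\big\{h-N(a),\ N((k+1)a-0)-g+1,\ h-g+1\big\},\\
C''(a)&=\max\big\{h-N(a),\ N(a-0)-h+1,\ g-\#\{l:x_l\in W(a)\},\ 0\big\}.
\end{align*}

\begin{Prop}[Breakdown for MedkMAD]\label{p:MM}
In the GPD, Weibull, and Gamma models,
\begin{equation}\label{e:MM}
R_n=\min_{a>0}\,\min\{C'(a),C''(a)\}.
\end{equation}
The ABP is $\bar\ve^*=\min\{\ve',\ve''\}$, and \eqref{e:conc} holds, where
\begin{align}
\ve'&=F((k+1)a_0)-\tfrac12,\qquad
 a_0\text{ the root of }F(a)+F((k+1)a)=1,\label{e:e1}\\
\ve''&=\inf_{a>0}\max\big\{|F(a)-\tfrac12|,\ \tfrac12-F(W(a))\big\}.\label{e:e2}
\end{align}
If $\check q=0$, that is, except for the restricted GPD, then $\bar\ve^*=\ve'$ and
\begin{equation}\label{e:MM0}
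R_n=\min\Big(\{g-1\}\cup\{r:\ h-g<r<g,\ x_{g+r}\ge(k+1)x_{h-r}\}\Big).
\end{equation}
\end{Prop}

\subsection{Distributions of the Counts and EFSBP}
For a factor $d>1$ and for $0<\check q<1$, the counts of RH are
\begin{align*}
\hat N^0_n&=\#\{l:\ d\hat Q_2\le X_l\le\hat Q_3\},\\
\hat N_n'&=\#\{l:\ \hat m<X_l\le(k+1)\hat m\},\\
\hat N_n''&=g-\#\{l:\ (1-\check q)\hat m<X_l<(1+k\check q)\hat m\}.
\end{align*}
They use $d=2$, and $d=c-1$ for the restricted GEVD. For a rank $p$ and
$0<b\le1<d$, abbreviate $v=F(bF^-(u))$ and $w=F(dF^-(u))$, and set
\begin{equation}\label{e:pi}
\pi_p^{b,d}(s,t)=n!\int_{F(0)}^1
\frac{v^{p-1-s}}{(p-1-s)!}\,\frac{(u-v)^s}{s!}\,
\frac{(w-u)^t}{t!}\,\frac{(1-w)^{n-p-t}}{(n-p-t)!}\,du,
\end{equation}
read as $0$ if an exponent is negative. Write $\pi_p^d(t)=\pi_p^{1,d}(0,t)$; in
this case $v=u$ and the second factor is $1$.

\begin{Prop}[Distributions of the counts]\label{p:law}
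Let $F$ be any continuous c.d.f., with $F(0)=0$ in parts \emph{(b)} and
\emph{(c)}.
\begin{itemize}
\item[\emph{(a)}] $P(\hat N_n^0=l)=\pi_i^d(j-i-l)$ for $1\le l\le j-i$, and
$P(\hat N_n^0=0)=\sum_{t\ge j-i}\pi_i^d(t)$.
\item[\emph{(b)}] $P(\hat N_n'=l)=\pi_h^{k+1}(l)$ for $l\ge0$.
\item[\emph{(c)}] $P(\hat N_n''=g-1-l)=
\sum_{s=0}^l\pi_h^{1-\check q,\,1+k\check q}(s,l-s)$ for $l\ge0$.
\end{itemize}
\end{Prop}

The proof uses none of the preceding results. Taken at lower ranks, the same
integral gives the distribution of the true FSBP.

\begin{Cor}[EFSBP of MedkMAD]\label{c:E}
In the Weibull, Gamma, and unrestricted GPD models,
$\bar\ve_n^*=\frac1n\sum_{r=0}^{g-2}P(R_n>r)$. The terms with $r\le h-g$ equal
$1$, and the others are
\[
P(R_n>r)=\sum_{t\ge2r+g-h}\pi_{h-r}^{k+1}(t).
\]
\end{Cor}

In the restricted models we have no such formula for the distribution of $R_n$.
In every case, however, \eqref{e:conc} and the inequality
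$P(D_n>t)\le2e^{-2nt^2}$, $t>0$, of \citet{Ma} give
$|\bar\ve_n^*-\bar\ve^*|\le\sqrt{2\pi/n}+3/n$ by integration over $t$.

\subsection{Illustration: Comparison with the Published Formulae}
\paragraph{The distributions}
Proposition~\ref{p:law} gives formulae (5.9)--(5.12) of RH, with these
corrections. The right side of their (5.9) is the probability of $l+1$, not of
$l$. In the multinomial coefficient of (5.11), $\lfloor n/2\rfloor+1$ should be
$\lfloor n/2\rfloor$. The right side of (5.12) is $P(\hat N_n''=n/2-1-l)$ for the
low median, because the median itself is counted. For the GEVD, the integrals
have to start at $F(0)$. Our version also covers odd $n$ in (b) and (c) and needs
no density.

\paragraph{The FSBP}
RH state that the FSBP is $\hat N_n^0/n$ for PE in the GPD and GEVD models. For
MedkMAD they state $\hat N_n'/n$, or $\min\{\hat N_n',\hat N_n''\}/n$ for the
restricted GPD. Almost surely,
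\[
C^0(\hat Q_2)=\hat N_n^0\ \ (\text{if }d=c,\ \hat Q_2>0),\qquad
C'(\hat m)=\hat N_n'+h-g+1,\qquad C''(\hat m)=(\hat N_n'')_+ .
\]
So their formulae correspond to a single value of $a$ in \eqref{e:PE} and
\eqref{e:MM}. Two examples show that this is not enough, under either convention
for the FSBP.
\begin{itemize}
\item Take PE, the restricted GPD, and the sample $1,\dots,6,13,\dots,18$. Then
$\hat N_n^0=3$. Replacing only $6$ by $13$ gives $\hat Q_3/\hat Q_2=15/13<2$,
which is a breakdown.
\item Take MedkMAD with $k=1$ and $\check q=0$, and the sample $1,\dots,11$. Then
$\hat N_n'=5$. Replacing only $5$ and $6$ by a small $\delta>0$ gives $\hat m=4$
and $\hat q=1-\delta/4$, so the estimator breaks down as $\delta\to0$.
\end{itemize}

\paragraph{The ABP}
The gap persists as $n\to\infty$. In \eqref{e:e1} we have $0<a_0<m$ and
$F((k+1)a_0)<1$. Hence $\ve'$ is strictly smaller than the value
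$F((k+1)m)-1/2$ of RH, for every $k$ and every $\vartheta$. Table~\ref{t:abp}
gives numerical values at their reference parameter.

For unrestricted PE there is a further difference. RH treat
$\hat Q_3\le2\hat Q_2$ as a breakdown, on the ground that the scale estimate is
negative. By Lemma~\ref{l:range}(a), it is positive whenever
$\hat Q_3>\hat Q_2>0$. If such samples are declared failures nonetheless,
\eqref{e:PE}--\eqref{e:conc} hold with $c=2$, by the same proof.

\begin{table}[ht]
\centering
\begin{tabular}{l|rr|rr}
&\multicolumn{2}{c|}{PE}&\multicolumn{2}{c}{MedkMAD, $k=10$}\\
Model&RH&here&RH&here\\\hline
GPD, $\xi>0$&6.42&6.4&11.87&10.4\\
GPD, $\xi\in\R$&6.42&25.0&44.75&29.0\\
GEVD, $\xi>0$&6.13&4.2&--&--\\
GEVD, $\xi\in\R$&15.42&13.2&--&--\\
Weibull&25.00&25.0&47.56&26.4\\
Gamma&$\le25$&25.0&49.47&28.9
\end{tabular}
\caption{ABP in \% at $\xi=0.7$. Our entries evaluate \eqref{e:PElim},
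\eqref{e:e1}, and \eqref{e:e2} numerically, to one decimal.}\label{t:abp}
\end{table}

\section*{Conclusion}
Fixing the median reduces the breakdown analysis of PE and MedkMAD to counting
observations in intervals. Integrating over its position gives the distributions
found by RH, and minimizing over it gives the exact breakdown points. Several of
the published values change, but the reason for introducing the EFSBP remains:
the FSBP of these estimators is in general random, and it concentrates around a
limit that depends on the shape.

\appendix
\section{Proofs}\label{s:proofs}

\begin{proof}[Proof of Lemma~\ref{l:range}]
Fix $F(0)<u<v<1$. We claim that $\rho(\xi)=F^-(v)/F^-(u)$, which is continuous
and free of $\beta$, is strictly monotone and maps the unrestricted range of
$\xi$ onto $(1,\infty)$. For the GPD and GEVD, \eqref{e:quant} gives
\[
\rho(\xi)=1+\int_0^{y(v)-y(u)}e^{\xi s}\,ds\Big/\int_{-y(u)}^0e^{\xi s}\,ds,
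\]
which increases from $1$ to $\infty$. For the Weibull family,
$\rho(\xi)=\rho(1)^{1/\xi}$.

For the Gamma family the monotonicity is known \citep{SM}; here is the usual
crossing argument. Scale two members with shapes $\xi<\eta$ to have $u$-quantile
$1$. Then $F_\eta-F_\xi$ vanishes at $0$, $1$, and $\infty$. The logarithm of the
density ratio is strictly concave, so the derivative of $F_\eta-F_\xi$ has signs
$-,+,-$, with one zero on each side of $1$. Hence $F_\eta>F_\xi$ on $(1,\infty)$,
and $\rho(\eta)<\rho(\xi)$. For $X\sim F$ with $\beta=1$, we have $X/\xi\to1$ in
probability as $\xi\to\infty$, so $\rho\to1$. As $\xi\to0$,
$P(X^\xi\le t)\sim t/\Gamma(1+\xi)\to t$ for $0<t<1$, so $\rho^\xi\to v/u$ and
$\rho\to\infty$.

By the claim, for $0<q<1$ the mass $F((1+kq)m)-F((1-q)m)$ is continuous and
strictly monotone in $\xi$, and passes from $1$ to $0$ as the quantile ratios
pass from $1$ to $\infty$. For fixed $\xi$, it increases strictly and continuously
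in $q\in[0,1]$ from $0$ to $F((k+1)m)>1/2$. Setting it equal to $1/2$ thus defines
a monotone bijection between the shapes and $q\in(0,1)$, increasing for the GPD.

In the restricted models, $c$ and $\check q$ are the values of the quotients at
$\xi=0$. Finally, $m$ is $\beta$ times a positive continuous function of $\xi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:deg}]
The samples reached by at most $r$ replacements from $\bar\X$ form a compact set
$B$, in which those reached from $\X$ are dense. As maps into the extended line,
the median is continuous on $B$, and the quotient is continuous wherever the
median lies in $(0,\infty)$. So $S$ maps the dense subset into a compact part of
the open rectangle if and only if $B$ contains no degenerate sample. Now apply
Lemma~\ref{l:range}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:PE}]
A sample is degenerate if and only if $\hat Q_2\le0$, or $\hat Q_3=\infty$, or
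$a\le\hat Q_2\le\hat Q_3\le ca$ for some $a>0$. The first event takes
$(i-N(0))_+$ replacements and the second $n-j+1$. The third says that at most
$i-1$ observations lie below $a$ and at most $n-j$ above $ca$. The surpluses on
the two sides add up to $C^0(a)$. That many observations have to be moved, and
moving them to $a$ suffices. This proves \eqref{e:PE}.

Divided by $n$, each term in \eqref{e:PE} is within $2D_n+3/n$ of the
corresponding term in \eqref{e:PElim}, uniformly in $a$. Since $D_n\to0$ almost
surely (Glivenko--Cantelli) and $D_n\le1$, both \eqref{e:PElim} and
\eqref{e:conc} follow.

It remains to evaluate these formulae. We have $n-j=\lfloor n/4\rfloor$. If
$c=1$, then $C^0(a)\ge j-i$, with equality at $a=x_i$ if $x_i>0$. As
$\min\{j-i,n-j+1\}=\lceil n/4\rceil\le i$, we get
$R_n=\min\{(i-N(0))_+,\lceil n/4\rceil\}$, and with it the assertions for $c=1$.

For the restricted GPD, take $\beta=1$. The bracket in \eqref{e:PElim} equals
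$3/4-F(2m)$, the value in \eqref{e:GPD}, at $a=m$, and is no smaller for $a<m$.
For $a\ge m$ it is at least $1/4+F(a)-F(2a)$, so it suffices to show
$f(a)\ge2f(2a)$ there, where $f(a)=(1+\xi a)^{-1-1/\xi}$ is the density. Since
$1+\xi a\ge2^\xi$,
\[
f(a)/f(2a)\ge(2-2^{-\xi})^{1+1/\xi}.
\]
With $1+\xi=e^t$, the right side is at least $2$ if and only if
$\varphi(t)=2^{-e^t}+2^{-e^{-t}}\le1$. This holds because
$\varphi(0)=\varphi(\infty)=1$ and $\varphi'(t)$ has the sign of
$(\log2)\sinh t-t$, which is first negative and then positive.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:MM}]
By \eqref{e:qhat}, a sample with median $a\in(0,\infty)$ is degenerate if and
only if
\begin{itemize}
\item[(I)] at most $g-1$ observations lie in $(0,(k+1)a)$, or
\item[(II)] at least $g$ observations lie in $W(a)$.
\end{itemize}
The right side of \eqref{e:MM} is at most $C''(x_h)\le g-1$. So we need only
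consider $r<g$ replacements, and these leave the median in $(0,\infty)$.

\emph{Lower bound.} Let $r$ replacements give a degenerate sample with median
$a$. It has at least $h$ observations in $[0,a]$ and at most $h-1$ in $[0,a)$. In
case (I) it therefore has at least $h-g+1$ observations at $0$. The number of
observations in any set has changed by at most $r$. Hence $r\ge C'(a)$ in case
(I), and $r\ge C''(a)$ in case (II).

\emph{Upper bound.} The inequality $C'(a)\le r$ says that $x_{h-r}\le a$,
$x_{g+r}\ge(k+1)a$, and $h<g+r$. So it holds for some $a$ if and only if
\begin{equation}\label{e:crit}
r>h-g\quad\text{and}\quad x_{g+r}\ge(k+1)x_{h-r}.
\end{equation}
In that case move $x_{h-r+1},\dots,x_h$ to $0$. The median becomes $x_{h-r}$.
Only $x_1,\dots,x_{g+r-1}$ can lie below $(k+1)x_{h-r}$, and $r$ of these were
moved. This gives (I).

Suppose next that $C''(a)\le r$ and $a\le x_h$. Move the $r$ largest
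observations, which all exceed $x_h$, to $a$. Now $N(a)+r\ge h$ observations are
$\le a$ and at least $n-h+1$ are $\ge a$, so the median is $a$. If no moved
observation came from $W(a)$, then $W(a)$ has gained $r$ observations. Otherwise
it now contains all observations $\ge a$. Either way (II) holds. If $a>x_h$, move
the $r$ smallest observations instead and argue symmetrically, using
$N(a-0)-r\le h-1$ and $h\ge g$. This proves \eqref{e:MM}.

As in the previous proof, we may replace $N/n$ by $F$, and $g/n$ and $h/n$ by
$1/2$, with an error of at most $2D_n+3/n$. Then $C''$ gives \eqref{e:e2}, and
$C'$ gives $\inf_a\max\{1/2-F(a),F((k+1)a)-1/2\}$. One of these two functions
falls and the other rises, so the infimum is attained where they meet, which is
\eqref{e:e1}. If $\check q=0$, then $W(a)=\{a\}$, so $\ve''=1/2$ and
$\min_aC''(a)=g-1$. With \eqref{e:crit}, this yields \eqref{e:MM0}.
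\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:law}]
Let $K_-$ and $K_+$ be the numbers of observations in $(bx_p,x_p)$ and in
$(x_p,dx_p)$. Then
\begin{equation}\label{e:cells}
P(x_p>0,\ K_-=s,\ K_+=t)=\pi_p^{b,d}(s,t).
\end{equation}
Indeed, there are $n$ choices for the observation that is to have rank $p$. Write
it as $a=F^-(u)$ with $u$ uniform; it is positive when $u>F(0)$. The points
$ba,a,da$ cut the line into cells of probabilities $v,u-v,w-u,1-w$. The event
requires that these cells receive $p-1-s$, $s$, $t$, and $n-p-t$ of the other
$n-1$ observations. Integrating this multinomial probability over $u$ gives
\eqref{e:pi}.

The three parts are now read off from the almost sure identities
\begin{align*}
\hat N_n^0&=(j-i-K_+)_+&&\text{for }p=i,\ b=1,\text{ on }\{x_i>0\},\\
\hat N_n'&=K_+&&\text{for }p=h,\ b=1,\ d=k+1,\\
\hat N_n''&=g-1-K_--K_+&&\text{for }p=h,\ b=1-\check q,\ d=1+k\check q.
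\end{align*}
The event $\{x_i\le0\}$ does not contribute to (a), since $\hat N_n^0>j-i$ on it.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:E}]
By \eqref{e:MM0}, $\min\{g-1,h-g+1\}\le R_n\le g-1$. For $h-g<r\le g-2$, we have
$R_n>r$ if and only if $x_{g+r}<(k+1)x_{h-r}$, because $x_{g+r}/x_{h-r}$ increases
with $r$. This is the event $K_+\ge2r+g-h$ for $p=h-r$, $b=1$, and $d=k+1$. Apply
\eqref{e:cells} and $\mathrm ER_n=\sum_{r\ge0}P(R_n>r)$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Asi and Duchi(2020)]{AD}
Asi H, Duchi JC (2020) Near instance-optimality in differential privacy.
arXiv:2005.10630

\bibitem[Balakrishnan and Stepanov(2005)]{BS}
Balakrishnan N, Stepanov A (2005) A note on the number of observations near an
order statistic. J Statist Plann Inference 134:1--14

\bibitem[David and Nagaraja(2003)]{DN}
David HA, Nagaraja HN (2003) Order Statistics, 3rd edn. Wiley

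\bibitem[Donoho and Huber(1983)]{DH}
Donoho DL, Huber PJ (1983) The notion of breakdown point. In: A Festschrift for
Erich L.\ Lehmann, Wadsworth, pp 157--184

\bibitem[Iliopoulos et al.(2012)]{IDB}
Iliopoulos G, Dembi\'nska A, Balakrishnan N (2012) Asymptotic properties of
numbers of observations near sample quantiles. Statistics 46:85--97

\bibitem[Ke and Avella Medina(2026)]{KA}
Ke T, Avella Medina M (2026) The threshold breakdown point. arXiv:2605.04317

\bibitem[Lalanne et al.(2022)]{La}
Lalanne C, Gastaud C, Grislain N, Garivier A, Gribonval R (2022) Private
quantiles estimation in the presence of atoms. arXiv:2202.08969

\bibitem[Marazzi and Ruffieux(1999)]{MR}
Marazzi A, Ruffieux C (1999) The truncated mean of an asymmetric distribution.
Comput Statist Data Anal 32:79--100

\bibitem[Massart(1990)]{Ma}
Massart P (1990) The tight constant in the Dvoretzky--Kiefer--Wolfowitz
inequality. Ann Probab 18:1269--1283

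\bibitem[Pakes and Steutel(1997)]{PS}
Pakes AG, Steutel FW (1997) On the number of records near the maximum.
Austral J Statist 39:179--192

\bibitem[Pickands(1975)]{Pi}
Pickands J (1975) Statistical inference using extreme order statistics.
Ann Statist 3:119--131

\bibitem[Ruckdeschel and Horbenko(2012)]{RH}
Ruckdeschel P, Horbenko N (2012) Yet another breakdown point notion: EFSBP,
illustrated at scale-shape models. Metrika 75:1025--1047. Statements and
equations are cited from arXiv:1005.1480

\bibitem[Saunders and Moran(1978)]{SM}
Saunders IW, Moran PAP (1978) On the quantiles of the gamma and $F$
distributions. J Appl Probab 15:426--432
\end{thebibliography}
\end{document}
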